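# Instability of Inline ZFP Compression in Stable Iterative Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping the state of a simulation in a ZFP compressed array saves memory traffic at the price of a new error in every step. Fox, Diffenderfer, Hittinger, Sanders, and Lindstrom bounded the accumulated error in terms of the norms of the compressed iterates. We show that these norms can grow exponentially for classical stable schemes, however many bit planes are kept. We study the fixed-precision mode with $\beta\ge6$ bit planes, taking all other arithmetic to be exact. On a periodic grid whose size is a multiple of eight, a nearly constant solution doubles every $5(2^{\beta-3}-1)$ steps under the upwind scheme with Courant number in $[0.76,0.88]$ and under the Lax–Wendroff scheme with Courant number in $[0.84,0.88]$. For $\beta\le44$ the same happens in double precision, until overflow. For the upwind scheme with its inflow value stored in the array, we find the exact limit: for $\beta\ge16$ and Courant numbers $80\cdot2^{-\beta}<\sigma\le1$, all solutions are bounded if and only if $\sigma<4/9$. In every dimension, the known error bound and convergence condition are shown to be sharp to within a factor of nine whenever the single-use error constant is at most one. Finally, for each of two bias corrections of ZFP, we give a stochastic matrix whose compressed iterates grow exponentially.

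## 1. Introduction

Large simulations often spend more time moving floating-point data than computing with it. One remedy is to hold the solution in a lossy compressed format such as ZFP [7], decompress it for each update, and compress the result again. Since this cycle may be repeated millions of times, one needs to know whether a stable numerical method is still stable after the conversions are inserted.

The error of one ZFP conversion was bounded in [3]. In [4], this bound was propagated through Lipschitz continuous and power bounded advancement operators, and the authors concluded that stable methods remain stable under compression. However, their bounds contain the norms of the *compressed* iterates. Boundedness of those iterates is a hypothesis in Lemmas 3.4 and 3.9 of [4], and the formula given for the advection experiment uses the uncompressed norms in their place. Later, Fox and Lindstrom [5] showed that the error of one conversion is biased, and proposed corrections that remove the bias.

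Persistent effects of round-off are familiar in other settings. They include limit cycles in floating-point digital filters [6], stagnation in the heat equation [2], and the complicated orbits of rounded linear maps [1]. For the periodic upwind scheme with bounded perturbations, [8] shows that the solution flattens about its computed mean, up to a floor set by the perturbations. If each value of an upwind update is rounded separately and monotonically, the maximum principle survives and no growth is possible. ZFP instead rounds transform coefficients that share an exponent. We know of no earlier proof that this can make a classical stable difference scheme unbounded.

In this paper, we construct unbounded solutions that share one mechanism. A pattern a few quantization steps in height is sustained by the rounding and pushes the mean of the solution upward. When the solution passes a power of two, the quantization step doubles. The rounding then rebuilds the pattern at twice its former size, and the process repeats. Each additional bit plane roughly doubles the time this takes, but does not stop it.

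We first apply this mechanism to a simple matrix and reverse the main inequality of [4], up to a factor of nine. We then exhibit it in the periodic upwind and Lax–Wendroff schemes, on explicit intervals of Courant numbers. For the upwind scheme with a stored inflow value we also prove a converse. With at least 16 bit planes, and leaving aside Courant numbers at most $80\cdot2^{-\beta}$, compression lowers the limit for boundedness from $1$ to exactly $4/9$.

Section 2 fixes the model and recalls the known bounds. Section 3 contains the general lower bound. Sections 4 and 5 treat the two advection problems, and Section 6 treats the bias corrections.

## 2. Preliminary Notation and Known Bounds

We follow the description of fixed-precision ZFP in [3, 5]. Throughout, $\|\cdot\|$ is the maximum norm and $\mathbf 1$ is a vector of ones.

### 2.1. The Conversion Operator

A $d$-dimensional array is split into blocks of $4^d$ values, which are converted independently. The *coefficients* of a block $x$ are the entries of $\mathcal T_dx$, where $\mathcal T_d$ is the $d$-fold Kronecker power of

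$$
\mathcal T=\frac1{16}\begin{bmatrix}4&4&4&4\\5&1&-1&-5\\-4&4&4&-4\\-2&6&-6&2\end{bmatrix},\qquad
\mathcal T^{-1}=\frac14\begin{bmatrix}4&6&-4&-1\\4&2&4&5\\4&-2&4&-5\\4&-6&-4&1\end{bmatrix}.
$$

The first coefficient is the mean of the block. For $d=1$ we write the coefficients as $(m,w)=(m,w_1,w_2,w_3)$.

Let $\beta$ be the number of bit planes kept, and put $H=2^{\beta-2}$. The *step* $\Delta=\Delta(x)$ of a nonzero block is the power of two with

$$
H/2\le\|x\|/\Delta<H. \tag{2.1}
$$

ZFP scales the largest magnitude in the block into $[2^{q-1},2^q)$, where $q=62$ in double precision. It then keeps the leading $\beta$ of the $q+2$ negabinary digits of each coefficient. In the original units, the last digit kept has weight $\pm\Delta$. For even $\beta$, the discarded digits sum to between $-2\Delta/3$ and $\Delta/3$. Compression followed by decompression is therefore

$$
Z(x)=\Delta\,\mathcal T_d^{-1}Q(\mathcal T_dx/\Delta),\qquad Q(s)=\lfloor s+2/3\rfloor, \tag{2.2}
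$$

with $Q$ applied entrywise and $Z(0)=0$. Thus a coefficient is rounded to $j\Delta$ exactly when it lies in

$$
[\,j\Delta-\tfrac23\Delta,\ j\Delta+\tfrac13\Delta\,). \tag{2.3}
$$

Note that $Z(2x)=2Z(x)$. For odd $\beta$ the conversion is $x\mapsto-Z(-x)$. Our examples use linear operators, so we work with (2.2) throughout; **for odd $\beta$, the initial data should be negated.**

Formula (2.2) omits only the round-off due to finite word length. Corollary 4.2 restores that round-off for the periodic example.

### 2.2. Upper Bounds

Let $\Gamma=\|\mathcal T_d^{-1}\|=(15/4)^d$. From (2.1) and (2.3),

$$
\|Z(x)-x\|\le K\|x\|,\qquad K=\frac{4\Gamma}{3H}. \tag{2.4}
$$

This $K$ is the constant $K_\beta$ of [3, Theorem 5.2] without its word length terms. For $d=1$, $K=20\cdot2^{-\beta}$.

Given an advancement operator $A$ and $x_0=y_0$, define

$$
y_{t+1}=Ay_t,\qquad u^t=Z(x_t),\qquad x_{t+1}=Au^t .
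$$

We call $u^t$ the *stored state*.

**Theorem 2.1** ([4, Theorem 3.3]). *If $A$ has Lipschitz constant $L$, then*

$$
\|x_{t+1}-y_{t+1}\|\le\sum_{j=0}^tL^{t-j+1}K\|x_j\|. \tag{2.5}
$$

The fixed-point result [4, Theorem 3.5] assumes in addition that $L<1/(1+K)$. For linear $A$, this condition gives $x_t\to0$.

## 3. Lower Bounds for Lipschitz Continuous Advancement Operators

Our first result shows that neither (2.5) nor the condition on $L$ leaves much room for improvement.

**Theorem 3.1** (Reverse Inequality). *Let $d\ge1$, $K\le1$, and $1/(1+K/9)\le L\le1$. There are a nonnegative matrix $A$ acting on one block, with $\|A\|=L$, and a vector $x_0\ne0$ such that, for all $t\ge0$,*

$$
\|x_{t+1}-y_{t+1}\|\ge\frac19\sum_{j=0}^tL^{t-j+1}K\|x_j\|
\qquad\text{and}\qquad
\|x_t\|\ge\bigl(L(1+K/9)\bigr)^t\|x_0\|.
$$

*Proof.* Let $p=\mathcal T_d^{-1}\mathbf 1$, the Kronecker power of $(5,15,1,-5)/4$. Its entry of largest magnitude is $\Gamma$, at an index $i$. Put $\lambda=0.67$ and

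$$
Au=\lambda u+(L-\lambda)u_i\mathbf 1 .
$$

Since $L\ge0.9$, this matrix is nonnegative with norm $L$, and $(Au)_i=Lu_i$.

Call $x$ *admissible* if $x=\alpha\mathbf 1+\gamma p$ with $\alpha\ge0$ and $\gamma\in\{\lambda\Delta,\lambda\Delta/2\}$, where $\Delta=\Delta(x)$. In that case $\|x\|=x_i$. As $K\le1$ gives $\Gamma\le3H/4$, the vector $x_0=(3H/4-\lambda\Gamma)\mathbf 1+\lambda p$ is admissible, with step $1$.

Let $x$ be admissible. Every coefficient other than the mean equals $\gamma\in(\Delta/3,\Delta)$ and is rounded up to $\Delta$. The mean is rounded to at least $\Delta$ and decreases by less than $\Delta/3$. Hence $Z(x)=\alpha'\mathbf 1+\Delta p$ with $\alpha'\ge0$. Using $\Gamma\ge15/4$, we obtain

$$
Z(x)_i-x_i\ge\Bigl(0.33(\Gamma-1)-\frac13\Bigr)\Delta\ge\frac4{27}\Gamma\Delta\ge\frac K9\|x\|. \tag{3.1}
$$

Next, $AZ(x)=\alpha''\mathbf 1+\lambda\Delta p$ with $\alpha''\ge0$, and its norm is $LZ(x)_i$. By (3.1) and (2.4),

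$$
\|x\|\le L(1+K/9)\|x\|\le\|AZ(x)\|\le2\|x\|.
$$

The step of $AZ(x)$ is therefore $\Delta$ or $2\Delta$, so $AZ(x)$ is admissible. The second claim follows by induction. For the first, note that $e_t=(x_t-y_t)_i$ satisfies $e_0=0$ and $e_{t+1}\ge L(e_t+K\|x_t\|/9)$. ∎

In particular, the factor $(15/4)^d$ can be incurred in every step of an arbitrarily long run. Linear iterations converge for $L<1/(1+K)$, but some diverge exponentially for each $L$ with $1/(1+K/9)<L<1$. The case $L=1$ also limits the bound of [4, Theorem 3.8] for power bounded operators, provided its constant is read as $\sup_t\|A^t\|$ in the maximum norm.

The matrix above was designed for the purpose. We turn next to schemes in everyday use.

## 4. Periodic Advection Example

On a one-dimensional periodic grid, consider

$$
(Au)_j=u_j+a(u_{j-1}-u_j)+b(u_j-u_{j+1}). \tag{4.1}
$$

The Courant number is $\sigma=a+b$, and we put $\nu=a-b$. The upwind scheme has $b=0$, and the Lax–Wendroff scheme has $b=\sigma(1-\sigma)/2$. Let $\Omega$ be the quadrilateral in the $(a,b)$ plane with vertices

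$$
(0.76,\,0),\quad(0.88,\,0),\quad(0.81,\,0.07),\quad(0.76,\,0.07).
$$

It contains the upwind schemes with $0.76\le\sigma\le0.88$ and the Lax–Wendroff schemes with $0.84\le\sigma\le0.88$.

**Theorem 4.1** (Exponential Growth). *Let $\beta\ge6$ and $(a,b)\in\Omega$, and let the grid size be a multiple of eight. Let $x_0$ be the periodic extension of*

$$
\mathbf 1+2^{3-\beta}(1,3,3,1,0,0,0,0),
$$

*and let $S$ denote translation by four grid points. Then*

$$
u^{t+\tau}=2Su^t\quad\text{for all }t\ge0,\qquad\text{where }\tau=5(2^{\beta-3}-1).
$$

*Proof.* The iteration preserves period eight, so it suffices to follow two blocks. It commutes with $S$ and with multiplication by two, so it suffices to prove $u^\tau=2Su^0$. We multiply all values by $H/2$, which makes the initial step $1$.

*The update of one block.* Every stored block below has $w_3=0$ and is written $(m,w_1,w_2)$. Its values are

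$$
(u_0,u_1,u_2,u_3)=m\mathbf 1+\tfrac12w_1(3,1,-1,-3)+w_2(-1,1,1,-1).
$$

Let $u_{-1}$ and $u_4$ be the adjacent values, and put

$$
h_-=u_{-1}-u_0-w_1,\qquad h_+=u_3-u_4-w_1 .
$$

The differences $u_{j-1}-u_j$ for $j=0,\dots,4$ are $w_1+h_-$, $w_1-2w_2$, $w_1$, $w_1+2w_2$, and $w_1+h_+$. Applying $\mathcal T$ to (4.1) gives the coefficients before rounding:

$$
\begin{aligned}
m'&=m+\sigma w_1+\tfrac14(ah_-+bh_+), &
w_1'&=w_1-\tfrac34\sigma w_2+\tfrac5{16}(ah_--bh_+),\\
w_2'&=(1-\nu)w_2-\tfrac14(ah_-+bh_+), &
w_3'&=-\tfrac12\sigma w_2-\tfrac18(ah_--bh_+).
\end{aligned}\tag{4.2}
$$

These expressions are affine in $(a,b)$, so their ranges over $\Omega$ are found by evaluating them at the four vertices. The tables list these ranges, rounded outward, with two rows for each state. The column "max" gives the largest value of $Au$ in the block, which determines the next step. A common offset $\mu$ has been subtracted from all values.

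For example, the first row of Table 1 comes from

$$
(m',w')=(2-\nu/4,\ -17\sigma/16,\ 1-3\nu/4,\ -3\sigma/8).
$$

With step $1$ this rounds to $(2,-1,1,0)$, the first block of state 2.

**Table 1.** The cycle that raises the mean.

| State | Block | $h_-,h_+$ | $m'$ | $w_1'$ | $w_2'$ | $w_3'$ | max |
|---|---|---|---|---|---|---|---|
| 1 | (2,0,1) | −1, 1 | [1.78, 1.83] | [−.94, −.80] | [.34, .49] | [−.33, −.28] | $3+2b$ |
| | (0,0,0) | 1, −1 | [.17, .22] | [.23, .28] | [−.22, −.17] | [−.11, −.09] | $a$ |
| 2 | (2,−1,1) | 1.5, 3.5 | [1.45, 1.53] | [−1.36, −1.21] | [−.21, −.03] | [−.61, −.52] | $2.5+a+2.5b$ |
| | (0,0,0) | 2.5, .5 | [.47, .55] | [.58, .69] | [−.55, −.47] | [−.28, −.23] | $2.5a$ |
| 3 | (2,−1,0) | 0, 2 | [1.12, 1.24] | [−1.05, −1] | [−.04, 0] | [0, .02] | $3.5-\nu$ |
| | (1,1,0) | 0, −2 | [1.76, 1.88] | [1, 1.05] | [0, .04] | [−.02, 0] | $2.5+\sigma$ |
| 4 | (1,−1,0) | 2, 0 | [.52, .62] | [−.53, −.45] | [−.44, −.38] | [−.22, −.19] | $2.5-\sigma$ |
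| | (2,1,0) | −2, 0 | [2.38, 2.48] | [.45, .53] | [.38, .44] | [.19, .22] | $2.5+\sigma$ |
| 5 | (1,0,0) | −.5, −2.5 | [.85, .91] | [−.14, −.06] | [.09, .15] | [.02, .06] | $1$ |
| | (3,1,1) | −3.5, −1.5 | [3.09, 3.15] | [−.63, −.40] | [.89, 1.01] | [−.10, −.04] | $3.5+a+3b$ |

*Growth between powers of two.* Initially $u^0=x_0$ is state 1 with $\mu=H/2$. All maxima in Table 1 lie in $[0.76,3.5]$, except the last, which lies in $[4.26,4.52]$. Hence, for integers $H/2\le\mu\le H-5$, every block has step $1$. By (2.3), each state leads to the next, and state 5 leads to $(1,0,0),(3,0,1)$. This is state 1 with its blocks exchanged and $\mu$ increased by one.

After $H/2-4$ cycles, which is an even number, we reach state 1 with $\mu=H-4$. We keep this even offset from now on. A block then has step $2$ if its listed maximum is at least $4$, and step $1$ otherwise. No other step occurs, because all listed maxima lie in $(0,12)$ and $H\ge16$.

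States 2 to 5 follow as before. The second block of state 5 is now rounded with step $2$, which gives state 6.

**Table 2.** The passage through a power of two.

| State | Block | $h_-,h_+$ | $m'$ | $w_1'$ | $w_2'$ | $w_3'$ | max | Step |
|---|---|---|---|---|---|---|---|---|
| 6 | (1,0,0) | 1, −1 | [1.17, 1.22] | [.23, .28] | [−.22, −.17] | [−.11, −.09] | $1+a$ | 1 |
| | (4,0,2) | −1, 1 | [3.78, 3.83] | [−1.60, −1.37] | [.46, .80]† | [−.77, −.66] | $6+4b$ | 2 |
| 7a | (1,0,0) | 6, 0 | [2.14, 2.32] | [1.42, 1.65] | [−1.32, −1.14] | [−.66, −.57] | $1+6a$ | 2 |
| | (4,−2,0) | 2, 8 | [2.68, 2.86] | [−1.70, −1.45] | [−.55, −.38] | [−.22, −.12] | $7-2a+6b$ | 2 |
| 7b | (1,0,0) | 4, 2 | [1.76, 1.88] | [.90, 1.10] | [−.88, −.76] | [−.44, −.36] | $1+4a$ | 2 |
| | (4,−2,2) | 4, 6 | [3.12, 3.24] | [−2.44, −2.19] | [−.64, −.24] | [−1.32, −1.14] | $5+2a+4b$ | 2 |
| 8 | (2,2,0) | 0, −4 | [3.52, 3.76] | [2, 2.09] | [0, .07] | [−.04, 0] | $5+2\sigma$ | 2 |
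| | (4,−2,0) | 0, 4 | [2.24, 2.48] | [−2.09, −2] | [−.07, 0] | [0, .04] | $7-2\nu$ | 2 |
| 9 | (4,2,0) | −4, 0 | [4.76, 4.95] | [.90, 1.05] | [.76, .88] | [.38, .44] | $5+2\sigma$ | 2 |
| | (2,−2,0) | 4, 0 | [1.05, 1.24] | [−1.05, −.90] | [−.88, −.76] | [−.44, −.38] | $5-2\sigma$ | 1 |
| 10 | (6,2,2) | −5.5, −1.5 | [6.47, 6.62] | [−.84, −.44] | [1.45, 1.70] | [−.34, −.23] | $7+2a+6b$ | 2 |
| | (1,−1,−1) | 1.5, −2.5 | [.38, .53] | [−.08, .10] | [−.56, −.45] | [.23, .28] | [.88, 1.22] | 1 |
| 11 | (6,0,2) | −3, 3 | [5.34, 5.49] | [−2.15, −1.85] | [.90, 1.14] | [−.55, −.47] | $8+4b$ | 2 |
| | (1,0,0) | 3, −3 | [1.51, 1.66] | [.71, .83] | [−.66, −.51] | [−.33, −.28] | $1+3a$ | 1 |
| 12 | (6,−2,2) | 1.5, 5.5 | [4.57, 4.77]† | [−3.07, −2.78] | [−.09, .24] | [−1.05, −.90] | $7+2a+3.5b$ | 2 |
| | (2,1,0) | 2.5, −1.5 | [3.23, 3.43] | [1.59, 1.69] | [−.55, −.44] | [−.28, −.23] | $3.5+3.5a+b$ | 2 |
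| 13a | (4,−2,0) | 2, 2 | [2.68, 2.86] | [−1.57, −1.45] | [−.44, −.38] | [−.22, −.17] | $7-2a$ | 2 |
| | (4,2,0) | −2, −2 | [5.14, 5.32] | [1.45, 1.57] | [.38, .44] | [.17, .22] | $7+2b$ | 2 |
| 13b | (6,−2,0) | 0, 4 | [4.24, 4.48] | [−2.09, −2] | [−.07, 0] | [0, .04] | $9-2\nu$ | 2 |
| | (4,2,0) | 0, −4 | [5.52, 5.76] | [2, 2.09] | [0, .07] | [−.04, 0] | $7+2\sigma$ | 2 |
| 14 | (4,−2,0) | 4, 0 | [3.05, 3.24] | [−1.05, −.90] | [−.88, −.76] | [−.44, −.38] | $7-2\sigma$ | 2 |
| | (6,2,0) | −4, 0 | [6.76, 6.95] | [.90, 1.05] | [.76, .88] | [.38, .44] | $7+2\sigma$ | 2 |
| 15 | (4,0,0) | −1, −5 | [3.71, 3.81] | [−.28, −.12] | [.19, .29] | [.05, .11] | $4$ | 2 |
| | (8,2,2) | −7, −3 | [8.19, 8.29] | [−1.25, −.80] | [1.78, 2.01] | [−.20, −.09] | $9+2a+6b$ | 2 |

*Rebuilding the pattern.* Each coefficient interval in Table 2 lies in a single cell (2.3), except the two marked †. Each of those meets two cells, and both outcomes are listed. State 6 leads to 7a or 7b, and both lead to 8. State 12 leads to 13a or 13b, and both lead to 14. Every other state leads to the next one, and state 15 leads to $(4,0,0),(8,0,2)$. With the offset restored, its values are

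$$
H\mathbf 1+2(0,0,0,0,1,3,3,1)=2Su^0 .
$$

The number of updates is $5(H/2-4)+15=\tau$. ∎

The upwind and Lax–Wendroff schemes fix constants and do not increase the Euclidean norm over a period. Their uncompressed solutions therefore satisfy $\|y_t-\mathbf 1\|\le\sqrt{20}\cdot2^{3-\beta}$ for all $t$. Consequently, no bound of the form $C\sum_{j\le t}\|y_j\|$ on the compression error holds for all times, even if $C$ depends on $\beta$ and on the grid. Extending the data as a constant in further directions gives the same example in any dimension.

The example does not depend on exact arithmetic.

**Corollary 4.2** (Double Precision). *Let $6\le\beta\le44$, and let $(a,b)\in\Omega$ be double precision numbers. Suppose (4.1) is evaluated as written in IEEE double precision, and one-dimensional ZFP uses its 64-bit integer transform. Then the stored states are those of Theorem 4.1 until overflow occurs.*

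*Proof.* We use the units of the preceding proof. Every unmarked coefficient interval is at distance at least $1/150$ from the boundary of its cell. The same is true of each marked interval and the union of its two cells. Every maximum is at least $0.04$ away from a value at which the step changes, except in the first row of state 15. In that row, steps $1$ and $2$ give the same result.

The rows of $\mathcal T$ have absolute sums at most one, so it suffices to bound the additional errors by $1/200$. All values are below $2H$, and the differences in (4.1) are computed exactly. Evaluating (4.1) therefore incurs an error below $2^{-50}H$. Conversion to integers and the forward transform add less than $2^{-58}H$; their relative errors are at most $2^{-61}$ and $\frac74\,2^{-61}$, respectively [3, Proposition 4.1 and Lemma 4.4]. Since $H\le2^{42}$, the sum is below $1/200$.

Decompression is exact, because at least two bit planes are discarded and the stored values are multiples of $1/2$ below $2^{43}$. ∎

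For $\beta=16$, the solution thus doubles every $40{,}955$ updates. The Lax–Wendroff experiment of [4] uses $\sigma=9/10$, just outside $\Omega$. There the outcomes in Table 1 are unchanged, so the solution still climbs from $1$ to almost $2$. State 13a rounds differently, however, and we do not claim unbounded growth at that value.

## 5. Inflow Advection Example

We now consider the upwind scheme on $n$ points, with $n$ a multiple of four. The inflow value is stored in the array and is left unchanged by the operator:

$$
(Au)_0=u_0,\qquad(Au)_j=(1-\sigma)u_j+\sigma u_{j-1}\quad(1\le j<n). \tag{5.1}
$$

Without compression, the maximum principle holds for $0\le\sigma\le1$. The first block evolves independently of the others. On its coefficients, $A$ acts by

$$
(m,w)\mapsto\bigl(m+\sigma f(w),\ w+\sigma Bw\bigr), \tag{5.2}
$$

where

$$
f(w)=\frac34w_1-\frac18w_3,\qquad
B=\frac1{32}\begin{bmatrix}-10&-24&7\\8&-32&20\\4&-16&-54\end{bmatrix}.
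$$

### 5.1. Growth for $\sigma\ge4/9$

**Theorem 5.1.** *Let $\beta\ge6$ and $4/9\le\sigma\le1$. If the first block of $x_0$ is $\mathbf 1+H^{-1}(3,1,-1,-3)$, then the first block of $u^t$ doubles every $2^{\beta-3}$ updates.*

*Proof.* After scaling by $H/2$, the initial coefficients are $(H/2,1,0,0)$. The image of $(m,1,0,0)$ under $A$ has norm $m+3/2$ and coefficients

$$
(m+3\sigma/4,\ 1-5\sigma/16,\ \sigma/4,\ \sigma/8). \tag{5.3}
$$

For $H/2\le m\le H-2$ the step is $1$. Since $3\sigma/4\ge1/3$, the result is $(m+1,1,0,0)$. For $m=H-1$ the step is $2$. Since $1-5\sigma/16>2/3$, the result is $(H,2,0,0)$. ∎

### 5.2. Boundedness for $\sigma<4/9$

Below $4/9$, steeper data can still move the mean. We will show that every such pattern is worn down as the step repeatedly doubles. In this subsection $0<\sigma<4/9$, so the diagonal of $I+\sigma B$ is positive. We begin with the dynamics at a constant step.

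**Lemma 5.2.** *Every periodic point of the map $F(w)=Q(w+\sigma Bw)$ on $\mathbb Z^3$ is a fixed point.*

*Proof.* On a periodic orbit, let $w_i$ have minimum $l_i$ and maximum $r_i$, and put $W_i=r_i-l_i$. Suppose $W_i>0$. In some update, $w_i$ moves from at most $r_i-1$ to $r_i$, so its value before rounding is at least $r_i-2/3$. In another, it moves from at least $l_i+1$ to $l_i$, so its value before rounding is below $l_i+1/3$. Subtracting gives

$$
(1+\sigma B_{ii})(W_i-2)+\sigma\sum_{j\ne i}|B_{ij}|W_j>W_i-1 .
$$

Since $32/\sigma>72$, we obtain

$$
\begin{aligned}
24W_2+7W_3&>10W_1+52&&\text{if }W_1>0,\\
8W_1+20W_3&>32W_2+8&&\text{if }W_2>0,\\
4W_1+16W_2&>54W_3-36&&\text{in all cases},
\end{aligned}
$$

the last being trivial when $W_3=0$. In particular, $8W_1+20W_3\ge32W_2$ always holds.

If $W_1>0$, add twice this inequality, twice the first, and the third. The result is $0>68$, so $W_1=0$. If $W_2>0$, the last two inequalities give $88W_3<64$. Then $W_3=0$, which contradicts the second. Hence $W_2=0$, and the third gives $W_3=0$. ∎

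For now, all vectors refer to the first block. The *record* at time $t$ is $\max_{s\le t}\Delta(x_s)$. An *epoch* is a maximal time interval on which the record is constant. Within an epoch, we measure the stored coefficients $(m,w)$ in units of the record. Let

$$
\mathcal R=[-11,11]\times[-4,4]\times[-2,2].
$$

**Lemma 5.3.** *Let $\beta\ge16$, and suppose the first block is unbounded. Then there are infinitely many epochs, and all but finitely many have the following properties.*

1. *Throughout the epoch, $w\in\mathcal R$.*
2. *In the first state, $|m|$ is within $16$ of $H/2$.*
3. *The last state is followed by a rounding with step $2$, which preserves the sign of $m$.*
4. *In the last state, $w$ is a fixed point of $F$, and $Q(\sigma f(w))$ is nonzero with the sign of $m$.*

*Proof.* The record tends to infinity by (2.1). For $\rho=(11,4,2)$, one checks that $|B_{ii}|\rho_i=\sum_{j\ne i}|B_{ij}|\rho_j$ for each $i$. Hence $I+\sigma B$ maps $\mathcal R$ into itself.

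In the original units, choose a power of two $\Lambda$ such that the initial stored $w$ lies in $\Lambda\mathcal R$. Let $\Lambda_t$ be the larger of $\Lambda$ and the record. The rounding at time $t$ is monotone in each coefficient and fixes the corners of $\Lambda_t\mathcal R$. By induction, $w\in\Lambda_t\mathcal R$ at time $t$. This proves property 1 once the record reaches $\Lambda$.

In such an epoch, all entries of $u$ are within $21$ of $m$, and so are all entries of $Au$. Also $\sigma|f(w)|<3.8$, so $m$ changes by less than $5$ per update. The epoch starts with $|m|<H+1$ and ends at the first state with $\|Au\|\ge H$. That state has $H-21\le|m|<H+26$, and hence $\|Au\|<2H$. This gives property 3, and property 2 for the following epoch.

In an epoch with properties 1 and 2, consider the last time at which $|m|<H/2+21$. More than $(H/2-42)/5\ge1630$ updates remain, and all but the first have step $1$. During those updates $w$ is iterated by $F$. Since $\mathcal R$ has $1035$ integer points, Lemma 5.2 shows that $w$ is fixed before the last update of the epoch. That update adds $Q(\sigma f(w))\mathbf 1$ to $u$ and increases $\|Au\|$, which proves property 4. ∎

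**Theorem 5.4** (Boundedness Below $4/9$). *Let $\beta\ge16$ and $80\cdot2^{-\beta}<\sigma<4/9$. For the scheme (5.1), the sequence $x_t$ is bounded for every $x_0$.*

*Proof.* Suppose that the first block is unbounded, and discard the exceptional epochs of Lemma 5.3. We will trap $w$ in successively smaller boxes.

*Trapping boxes.* In Table 3, boxes $P_j$ are used when $m>0$ and boxes $N_j$ when $m<0$. For a box $\prod_i[l_i,r_i]$, the numbers $U$ and $V$ satisfy

$$
32(Bw)_i\le U\ \text{ on the face }w_i=r_i,\qquad
32(Bw)_i\ge-V\ \text{ on the face }w_i=l_i .
$$

In addition, $32f\ge-V$ on each $P_j$, and $32f\le U$ on each $N_j$. All these inequalities are checked at the corners. In the stated range of $\sigma$, we have $\sigma U/32<1/6$ and $\sigma V/32\le1/3$.

**Table 3.** Trapping boxes. The successor of a box is $\prod_i[\lceil l_i/2\rceil,\lceil r_i/2\rceil]$.

| Name | Box | $U$ | $V$ | Range | Successor |
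|---|---|---|---|---|---|
| $P_1$ | $[0,6]\times[-2,2]\times[-1,1]$ | 4 | 55 | $\sigma\le5/27$ | $P_3$ |
| $P_2$ | $[-1,6]\times[-2,2]\times[0,1]$ | 4 | 38 | $\sigma\le5/18$ | $P_3$ |
| $P_3$ | $[0,3]\times[-1,1]\times[0,1]$ | 12 | 24 | $\sigma<4/9$ | $P_4$ |
| $P_4$ | $[0,2]\times[0,1]^2$ | 4 | 24 | $\sigma<4/9$ | $P_5$ |
| $P_5$ | $[0,1]^3$ | 0 | 24 | $\sigma<4/9$ | not needed |
| $N_1$ | $[-5,1]\times[-1,2]\times[-1,1]$ | 28 | 28 | $\sigma\le5/27$ | $N_2$ |
| $N_2$ | $[-2,1]\times[0,1]^2$ | 24 | 24 | $\sigma\le5/27$ | not needed |
| $N_3$ | $[-4,0]\times[0,1]^2$ | 7 | 32 | $\sigma\le1/3$ | $N_4$ |
| $N_4$ | $[-2,0]\times[0,1]^2$ | 7 | 24 | $\sigma<4/9$ | $N_5$ |
| $N_5$ | $[-1,0]\times[0,1]^2$ | 7 | 20 | $\sigma<4/9$ | not needed |

Because $1+\sigma B_{ii}>0$, every real point of such a box satisfies

$$
l_i-\tfrac13\le(w+\sigma Bw)_i<r_i+\tfrac16 . \tag{5.4}
$$

Suppose an epoch starts in one of these boxes, with integer mean $m_0$ of the appropriate sign. By (5.4), an update with step $1$ or $1/2$ keeps $w$ in the box. The bounds on $f$ show in the same way that it keeps $m\ge m_0$ in the positive case and $m\le m_0$ in the negative case. Then $\|Au\|\ge H/2-37\ge H/4$, so the next step is at least $1/2$.

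By induction, $w$ stays in the box throughout the epoch. By (5.4) and (2.3), the next epoch starts in the successor box.

On $P_5$ we have $\sigma f<1/3$. On $N_2$ and $N_5$ we have $\sigma f>-2/3$. An epoch in one of these three boxes would violate property 4. To reach a contradiction, it therefore suffices to show that some epoch starts in a box of Table 3.

*Entering a box.* Let $w\in\mathcal R$ be the fixed point at the end of an epoch. Then $v=\sigma Bw\in[-2/3,1/3)^3$. Inverting $B$ gives

$$
\begin{aligned}
\sigma w_1&=-2v_1+\tfrac{11}8v_2+\tfrac14v_3, &
\sigma w_2&=-\tfrac12v_1-\tfrac12v_2-\tfrac14v_3,\\
\sigma w_3&=\tfrac14v_2-\tfrac12v_3, &
\sigma f&=-\tfrac32v_1+v_2+\tfrac14v_3 .
\end{aligned}\tag{5.5}
$$

Hence

$$
-\tfrac74<\sigma w_1<\tfrac{15}8,\qquad-\tfrac5{12}<\sigma w_2\le\tfrac56,\qquad\sigma w_3>-\tfrac13 . \tag{5.6}
$$

The next epoch starts, in its own units, at $w^*=Q((w+v)/2)$. Each $w_i^*$ is $\lfloor w_i/2\rfloor$ or $\lceil w_i/2\rceil$, and it is the latter if $v_i\ge-1/3$.

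Suppose $m>0$. Then $\sigma f\ge1/3$, which implies $w_1\ge1$.

- If $\sigma\le5/27$, then $w^*\in P_1$.
- If $\sigma>5/27$, then $w_3\ge-1$ by (5.6). When $w_3=-1$ we have $32(Bw)_3\ge4-64+54=-6$, so $v_3>-1/3$. Thus $w_3^*\ge0$ and $w^*\in P_2$. This settles $\sigma\le5/18$.
- If $\sigma>5/18$, then (5.6) also gives $w_1\le6$ and $|w_2|\le2$. Thus $w^*\in P_3$.

Suppose $m<0$. Then $\sigma f<-2/3$, which implies $w_1<0$. From (5.5) we obtain $v_1>-1/9$, and hence $w_1^*=\lceil w_1/2\rceil$ and $\sigma w_2<5/9$. The identity $\sigma w_2=-\frac12\sigma f-\frac54v_1-\frac18v_3$ gives $\sigma w_2>-1/8$. Finally, $2v_1+\sigma f<0$ reads $48w_2>4w_1+10w_3$, so $w_2\ge-1$.

- If $\sigma\le5/27$, then $w^*\in N_1$.
- If $\sigma>5/27$, then $w_1\ge-9$, $0\le w_2\le2$, and $w_3\ge-1$. When $w_3=-1$ we have $32(Bw)_3\ge-36-32+54=-14$, so $v_3>-1/3$. Thus $w^*\in N_3$. This settles $\sigma\le1/3$.
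- If $\sigma>1/3$, then also $w_1\ge-5$. Thus $w^*\in N_4$.

Every case gives a contradiction, so the first block is bounded.

*The remaining blocks.* Any later block $z_t$ of $x_t$ satisfies $z_{t+1}=GZ(z_t)+\sigma\ell_te_0$, where $\ell_t$ is the last stored value of the preceding block and $e_0=(1,0,0,0)$. The matrix $G$ has $1-\sigma$ on its diagonal and $\sigma$ just below it. It is nonnegative, and $\sum_{k\ge0}G^k\mathbf 1=(1,2,3,4)/\sigma$. Thus $M_t=\max_{s\le t}\|z_s\|$ satisfies

$$
M_t\le\|z_0\|+4\sup_s|\ell_s|+(4K/\sigma)M_t .
$$

Since $4K=80\cdot2^{-\beta}<\sigma$, boundedness passes from each block to the next. ∎

Theorems 5.1 and 5.4 locate a threshold that does not move toward the classical value $1$ as the precision increases. Theorem 5.4 asserts boundedness in time only; the bound may depend on $\beta$, $\sigma$, and $n$.

## 6. Bias-Corrected Examples

On uniformly distributed input, $Q$ has mean error $1/6$. The corrections of [5] cancel this bias by a shift applied before or after truncation. We model them by replacing $Q$ in (2.2) with

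$$
Q_{\rm pre}(s)=\lfloor s+1/2\rfloor\qquad\text{or}\qquad Q_{\rm post}(s)=Q(s)-1/6 .
$$

Neither correction guarantees that a stable iteration stays bounded.

**Theorem 6.1** (Growth Without Bias). *Let $d=1$ and $\beta\ge6$.*

1. *With $Q_{\rm post}$, the conclusion of Theorem 5.1 holds for $24/31\le\sigma\le32/33$.*
2. *With $Q_{\rm pre}$, the stochastic matrix*

$$
A=\frac18\begin{bmatrix}8&0&0&0\\4&0&0&4\\0&0&4&4\\1&3&2&2\end{bmatrix}
$$

*has a nonzero stored state that doubles every $2^{\beta-3}+1$ updates.*

*Proof.* For the first claim, consider the stored coefficients $(m,1,0,0)-\frac16\mathbf 1$, starting with $m=H/2$. By (5.2), the image under $A$ has norm $m+31/24$ and coefficients

$$
\Bigl(m-\frac16+\frac{31\sigma}{48},\ \ \frac56-\frac{11\sigma}{64},\ \ -\frac16+\frac{13\sigma}{48},\ \ -\frac16+\frac{15\sigma}{32}\Bigr).
$$

The first lies in $[m+1/3,m+1/2]$, the second in $[2/3,5/6]$, and the last two in $(0,1/3)$. Hence $m$ increases by one until it equals $H-1$. The step then becomes $2$, and the result is twice the initial stored state.

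For the second claim, direct multiplication shows that $A$ acts on coefficients by

$$
\begin{aligned}
(m,1,-1,0)&\mapsto\bigl(m+\tfrac{17}{32},\ \tfrac{131}{128},\ -\tfrac{17}{32},\ \tfrac{25}{64}\bigr),\\
(m,1,0,0)&\mapsto\bigl(m+\tfrac3{32},\ \tfrac{73}{128},\ -\tfrac{19}{32},\ \tfrac{11}{64}\bigr).
\end{aligned}
$$

For $m\ge0$, the images have norms $m+5/2$ and $m+3/2$. Start from $(H/2-1,1,-1,0)$. By the first line, $m$ increases by one in each of the first $H/2-1$ updates, reaching $H-2$. The next update has step $2$ and gives $2(H/2-1,1,0,0)$. By the second line, the following update gives $2(H/2-1,1,-1,0)$. ∎

Rounding to nearest also allows large errors in the upwind scheme (5.1). For $2/3<\sigma\le1$, $Q_{\rm pre}$ rounds (5.3) to $(m+1,1,0,0)$, so the inflow value still nearly doubles in $H/2-1$ updates.

## 7. Conclusion

We have determined, to within a factor of nine, how far the Lipschitz error bound and the convergence condition of [4] can be improved. The exponential growth that the bound permits does occur in the upwind and Lax–Wendroff schemes, for suitable Courant numbers and data, at every precision $\beta\ge6$. Stability of a scheme therefore does not by itself guarantee stability under inline compression. Without further structure, $\beta$ must be chosen according to the length of the run or the rate of contraction.

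Our results concern the fixed-precision mode and particular initial data, and they do not describe typical data. We have not determined the exact range of unstable Courant numbers on a periodic grid. It also remains open whether the standard diffusion scheme can become unbounded, and whether the classical advection schemes can do so under $Q_{\rm pre}$.
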